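\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convergence of Systematic-Scan Gibbs Sampling:\\
The Worst-Case Mixing Time of Cyclic Coordinate Hit-and-Run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The systematic-scan Gibbs sampler re-samples the coordinates of a point one after another, in a fixed order. We determine its worst-case mixing time on convex bodies. If $K\subset\R^n$ contains the unit ball and lies in the ball of radius $D$, then in every order the sampler mixes in $O(n^4D^2)$ coordinate updates, from any point at distance at least $2^{-n}D$ from the boundary. For $D\ge C\sqrt n$ this is optimal up to a constant factor, even from a warm start. From a warm start, $D$ can be replaced by any upper bound $R\ge1$ on the largest standard deviation of $K$. For $R\ge C$ there is a single body that needs $\Omega(n^4R^2)$ updates in each of the $n!$ orders, so the worst case is a factor $n$ slower than that of the random scan. The $O(n^4D^2)$ bound also holds, from a warm start, for log-concave densities under an analogous rounding condition. On unconditional convex bodies the relaxation time is $O(n^3)$ updates with no rounding assumption, and the Euclidean ball attains this bound.
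\end{abstract}

\section{Introduction}

The Gibbs sampler \cite{Turchin,GG} reduces sampling in high dimension to a sequence of one-dimensional problems. At each step it replaces one coordinate of the current point by a draw from its conditional distribution. The \emph{random scan} chooses the coordinate at random. The \emph{systematic scan}, which is the usual textbook form of the algorithm, goes through the coordinates in a fixed order. For the uniform distribution on a convex body, the algorithm is called Coordinate Hit-and-Run (CHAR).

Much is now known about the random scan. Laddha and Vempala \cite{LV} and Narayanan and Srivastava \cite{NS} proved the first polynomial bounds on its mixing time. Narayanan, Rajaraman and Srivastava \cite{NRS} removed the need for a warm start, and Fernandez \cite{Fer} improved the exponent. Kook and Vempala \cite{KV} then bounded the spectral gap in terms of the Poincar\'e constant. Together with the KLS theorem \cite{BKL}, their result gives $O(n^3R^2\log(M/\varepsilon))$ steps from an $M$-warm start, for a body that contains a unit ball and has covariance at most $R^2I$.

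These arguments use reversibility, which the systematic scan lacks. There are direct bounds for the systematic scan when the conditional distributions are regular \cite{GDK}. For convex bodies, the best bound we know of comes from the general comparison theorem of Gaitonde and Mossel \cite{GM}. It loses a factor $n^2$ and gives $O(n^5R^2\log(M/\varepsilon))$ steps. This paper gives matching upper and lower bounds. We first define the walk.

\paragraph{Cyclic Coordinate Hit-and-Run.}
Let $\pi\propto e^{-V}$ be a log-concave distribution on $\R^n$, $n\ge2$. In Algorithm~\ref{alg}, a \emph{step} updates one coordinate and a \emph{sweep} consists of $n$ steps. When $\pi$ is uniform on a convex body, a step moves to a uniform point of the current chord parallel to $e_j$.

\begin{algorithm}[ht]
\caption{Cyclic Coordinate Hit-and-Run (cyclic CHAR)}
\label{alg}
\textbf{Input:} a starting point $x$, an integer $T$.

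\For{$k=1,\dots,T$}{
\For{$j=1,\dots,n$}{
Replace $x_j$ by a sample from $\pi$ conditioned on the other coordinates of $x$.
}}
\textbf{Output:} $x$.
\end{algorithm}

Other orders are obtained by relabelling. Our upper bounds also allow the order to change from one sweep to the next, provided the orders are chosen in advance. Throughout, $c$ and $C$ denote positive absolute constants.

\begin{definition}[$D$-rounded]
A log-concave distribution $\pi\propto e^{-V}$ is \emph{$D$-rounded} if it is supported in $\{|x|\le D\}$ and $V\le\inf V+2n$ on the open unit ball.
\end{definition}

For the uniform distribution on $K$, this says that $K$ contains the unit ball and lies in the ball of radius $D$. We can now state the main theorem.

\begin{theorem}\label{thm:mixing}
Let $\pi$ be $D$-rounded and let $0<\varepsilon\le1/2$. From an $M$-warm start, cyclic CHAR is within total variation distance $\varepsilon$ of $\pi$ after
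\[
C\left(n^4D^2\log(1/\varepsilon)+n^2D^2\log M\right)
\]
steps. If $\pi$ is uniform on a convex body, then from a point at distance $\rho>0$ from the boundary,
\[
C\left(n^4D^2\log(1/\varepsilon)+n^3D^2\log(D/\rho)\right)
\]
steps suffice.
\end{theorem}

Thus a start with $M=e^{n^2}$ has the same bound as a warm start. The rate of convergence can also be bounded in terms of the covariance.

\begin{theorem}\label{thm:gap}
Let $\pi$ be $D$-rounded with $\Cov(\pi)\preceq R^2I$, where $R\ge1$. Each sweep multiplies the $\chi^2$-divergence from $\pi$ by at most $1-c/(nD^2+n^3R^2)$. If $\pi$ is uniform on a convex body, the factor is at most $1-c/(n^3R^2)$, so $O(n^4R^2\log(M/\varepsilon))$ steps suffice from an $M$-warm start.
\end{theorem}

Both bounds are tight.

\begin{theorem}\label{thm:lower}
Let $n\ge4$.
\begin{enumerate}
\item[(a)] For every $R\ge C$ there is a convex body, containing the unit ball and with covariance at most $R^2I$, with the following property. For each fixed order there is a $4$-warm start from which the total variation distance exceeds $1/2$ for $cn^4R^2$ steps.
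\item[(b)] For every $D\ge C\sqrt n$ and each fixed order there are a $D$-rounded convex body and a $4$-warm start from which the total variation distance exceeds $1/2$ for $cn^4D^2$ steps.
\end{enumerate}
\end{theorem}

By \cite{KV}, the random scan mixes on these bodies from the same starts in $O(n^3R^2)$ and $O(n^3D^2)$ steps respectively. The extra factor $n$ therefore belongs to the algorithm, and by part (a) no choice of a fixed order removes it.

A body is \emph{unconditional} if it is invariant under changing the signs of coordinates. For such bodies the worst case is different, and no rounding is needed.

\begin{theorem}\label{thm:uncond}
On every unconditional convex body, each sweep multiplies the $\chi^2$-divergence by at most $1-c/n^2$. This is tight. For large $n$, on the Euclidean ball and on the $\ell_1$ ball, the sweep operator has an eigenvalue other than $1$ of modulus at least $1-C/n^2$. On these two bodies the walk started at the center is at total variation distance more than $1/3$ from uniform for $cn^3$ steps.
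\end{theorem}

By reflection, the upper bound holds for every down-closed convex body in the positive orthant, such as a packing polytope, and the eigenvalue bound holds for the standard simplex. On the simplex the random scan needs only $O(n\log n)$ steps \cite{CLQ}.

The main ingredient in the upper bounds is an ordered counterpart of the isoperimetric inequality for axis-disjoint sets of \cite{LV}. It needs one more definition.

\begin{definition}[Axis chain]
A sequence of square-integrable functions $f_0,f_1,\dots,f_n$ is an \emph{axis chain} if $f_j$ does not depend on $x_j$, for each $1\le j\le n$. Its \emph{energy} is $\En=\sum_{j=1}^n\norm{f_j-f_{j-1}}^2$.
\end{definition}

For example, $f_j$ can be the indicator of a set $S_j$ that is a union of chords parallel to $e_j$. The energy is then the total measure of the symmetric differences $S_j\triangle S_{j-1}$.

\begin{theorem}\label{thm:iso}
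Let $\pi$ be $D$-rounded with $\Cov(\pi)\preceq R^2I$, where $R\ge1$. Every axis chain in $L^2(\pi)$ satisfies
\begin{equation}\label{eq:iso1}
\Var_\pi(f_0)\le Cn\,(D^2+n^2R^2)\,\En .
\end{equation}
If moreover $f_0\ge0$, $\E_\pi f_0=1$ and $F=\E_\pi f_0^2\ge81$, then
\begin{equation}\label{eq:iso2}
F\le CnD^2\left(1+\frac{n^2}{\log^2F}\right)\En .
\end{equation}
\end{theorem}

The densities of the walk during a sweep form an axis chain, and its energy is exactly the decrease in $\chi^2$-divergence. So Theorem~\ref{thm:iso} plays the role that conductance plays for reversible chains. To prove it, we show that an axis chain of small energy is close to a harmonic function whose gradient is small away from the boundary. This step loses a factor $n$, where a comparison with the random scan loses $n^2$.

Several parts of the argument adapt known ideas. Lemma~\ref{lem:parts} is the summation by parts behind the Xu--Zikatanov identity for products of projections \cite{XZ}. Testing against divergences of vector fields was introduced for CHAR by Kook and Vempala \cite{KV}. For convex bodies, Theorem~\ref{thm:gap} also follows from Lemma~\ref{lem:parts}, identity \eqref{eq:div} and their bound on the Babu\v{s}ka--Aziz constant. The harmonic splitting comes from the theory of that constant (see \cite{Zsu}). Lemma~\ref{lem:weighted} extends boundary-weighted inequalities of \cite{NRS,KV}, and we use \eqref{eq:iso2} in the manner of a spectral profile \cite{GMT}. The lower bounds rest on a slowly decaying Fourier mode. Such modes are known for cyclic coordinate descent on quadratics \cite{SY} and for a discrete Gibbs sampler \cite{HDMR}.

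\subsection{Preliminaries.}
\begin{itemize}
\item \textbf{Notation}: $a\lesssim b$ means $a\le Cb$. The symbol $|\cdot|$ denotes the Euclidean or Hilbert--Schmidt norm. The symbols $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ refer to $L^2$ of the probability measure under discussion.

\item \textbf{Warm start}: A distribution with density $f$ relative to $\pi$ is $M$-warm if $f\le M$. Its $\chi^2$-divergence is $\Var_\pi(f)=\norm f^2-1$, and its total variation distance from $\pi$ is at most $\frac12\sqrt{\Var_\pi(f)}$.

\item \textbf{One sweep}: Let $P_j$ be conditional expectation given all coordinates except $x_j$. It is an orthogonal projection of $L^2(\pi)$, and updating $x_j$ sends the density $f$ to $P_jf$. Hence $f_0=f$, $f_j=P_jf_{j-1}$ is an axis chain with
\begin{equation}\label{eq:energy}
\En=\norm{f_0}^2-\norm{f_n}^2=\Var_\pi(f_0)-\Var_\pi(f_n).
\end{equation}

\item \textbf{Euclidean isoperimetry}: Let $\lambda$ be a log-concave probability measure, and let $S$ have measure $p$ and boundary measure $\lambda^+(S)$. Bobkov \cite{Bob} showed that for every $r>0$,
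\begin{equation}\label{eq:bobkov}
2r\,\lambda^+(S)\ge p\log\tfrac1p+(1-p)\log\tfrac1{1-p}+\log\lambda\{|y|\le r\}.
\end{equation}
The KLS theorem \cite{BKL}, in its isoperimetric form, states that
\begin{equation}\label{eq:kls}
\lambda^+(S)\ge c\,\norm{\Cov(\lambda)}_{\mathrm{op}}^{-1/2}\min\{p,1-p\}.
\end{equation}
We need \eqref{eq:kls} only for the bounds that involve $R$.

\item \textbf{Bochner's inequality}: Let $\nu$ be a log-concave probability measure with a density, and let $F\in L^2(\nu)$ have mean zero. Let $u\in H^1(\nu)$ satisfy $\int\nabla u\cdot\nabla g\,d\nu=\int Fg\,d\nu$ for all $g\in H^1(\nu)$; this determines $u$ up to a constant. Then $u$ has weak second derivatives in the interior of the support, and $\int|\nabla^2u|^2d\nu\le\int F^2d\nu$. No smoothness of $\nu$ is needed (see \cite{Gig}).
\end{itemize}

\section{The isoperimetric inequality}\label{sec:iso}

We prove Theorem~\ref{thm:iso} from three lemmas.

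\begin{lemma}\label{lem:parts}
Let $f_0,\dots,f_N$ and $g_1,\dots,g_N$ be vectors in a Hilbert space with $\ip{f_i}{g_i}=0$ for all $i\ge1$. Let $\En=\sum_j\norm{f_j-f_{j-1}}^2$. Then
\[
\Big|\Big\langle f_0,\sum_ig_i\Big\rangle\Big|\le\sqrt{N\En}\,\max_j\Big\Vert\sum_{i\ge j}g_i\Big\Vert .
\]
\end{lemma}

\begin{proof}
We have $\sum_i\ip{f_0}{g_i}=\sum_i\ip{f_0-f_i}{g_i}=\sum_j\ip{f_{j-1}-f_j}{\sum_{i\ge j}g_i}$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Harmonic approximation]\label{lem:harmonic}
Let $\Omega\subsetneq\R^N$ be open, and let $d(y)$ be the distance from $y$ to its complement. Let $\lambda$ be a probability measure on $\Omega$ with density proportional to $e^{b\cdot y}$. For every axis chain $f_0,\dots,f_N$ in $L^2(\lambda)$ there is a smooth function $\psi$ on $\Omega$ with
\[
\norm{f_0-\psi}\le\eta\quad\text{and}\quad\norm{d\,\nabla\psi}\le12\eta,\qquad\text{where }\eta=\sqrt{N\En}.
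\]
\end{lemma}

\begin{proof}
The formal adjoint of $\partial_i$ in $L^2(\lambda)$ is $\partial_i^*=-\partial_i-b_i$, and all these operators commute. Write $\nabla^*v=\sum_i\partial_i^*v_i$. For a vector field $v\in C_c^\infty(\Omega;\R^N)$ and any set $S$ of indices, two integrations by parts give
\begin{equation}\label{eq:div}
\Big\Vert\sum_{i\in S}\partial_i^*v_i\Big\Vert^2=\sum_{i,k\in S}\ip{\partial_kv_i}{\partial_iv_k}\le\norm{\nabla v}^2 .
\end{equation}
Since $f_i$ does not depend on $y_i$, we have $\ip{f_i}{\partial_i^*v_i}=0$. Lemma~\ref{lem:parts} now gives
\begin{equation}\label{eq:dual}
|\ip{f_0}{\nabla^*v}|\le\eta\norm{\nabla v}.
\end{equation}

Let $g$ be the orthogonal projection of $f_0$ on the closure of $\{\nabla^*\nabla u:u\in C_c^\infty(\Omega)\}$. The equality in \eqref{eq:div} shows that $\norm{\nabla^*\nabla u}=\norm{\nabla^2u}$. So \eqref{eq:dual} with $v=\nabla u$ gives $\norm g\le\eta$. Put $\psi=f_0-g$. Then $\nabla^*\nabla\psi=0$ weakly, so $\psi$ is smooth by elliptic regularity. By \eqref{eq:div} and \eqref{eq:dual},
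\begin{equation}\label{eq:dual2}
|\ip{\psi}{\nabla^*v}|\le2\eta\norm{\nabla v}.
\end{equation}
By approximation, this holds for all Lipschitz $v$ with compact support in $\Omega$.

Let $\chi\ge0$ be $1$-Lipschitz with compact support in $\Omega$. Each $w=\partial_k\psi$ satisfies $\nabla^*\nabla w=0$. Testing this equation against $\chi^4w$ gives
\[
\norm{\chi^2\nabla w}^2=-4\int\chi^3w\,\nabla\chi\cdot\nabla w\,d\lambda\le4\norm{\chi w}\norm{\chi^2\nabla w}.
\]
Hence $\norm{\chi^2\nabla^2\psi}\le4\norm{\chi\nabla\psi}$, and the field $v=\chi^2\nabla\psi$ satisfies $\norm{\nabla v}\le6\norm{\chi\nabla\psi}$. By \eqref{eq:dual2},
\[
\norm{\chi\nabla\psi}^2=\ip{\psi}{\nabla^*v}\le12\eta\norm{\chi\nabla\psi}.
\]
Take $\chi=\min\{(d-a)_+,(1/a-|y|)_+\}$ and let $a\downarrow0$.
\end{proof}

To apply the lemma to a $D$-rounded distribution, we pass to the epigraph of its potential. Normalize $\inf V=0$ and define
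\begin{equation}\label{eq:lift}
\Omega=\mathrm{Int}\{(x,t)\in\R^{n+1}:V(x)\le nt\},\qquad d\lambda\propto e^{-nt}\,dx\,dt\ \text{ on }\Omega .
\end{equation}
Then $\lambda$ is log-concave and its $x$-marginal is $\pi$. Also, $\Omega$ contains the open unit ball around $(0,t)$ for every $t\ge3$.

\begin{lemma}[Weighted isoperimetry]\label{lem:weighted}
Let $\pi$ be as in Theorem~\ref{thm:iso}, and let $\Omega,\lambda$ be given by \eqref{eq:lift}. If $g\ge0$ is locally Lipschitz on $\Omega$ and $\lambda\{g>0\}\le p\le1/2$, then
\[
\norm g\lesssim\left(D+n\min\Big\{R,\frac{D}{\log(1/p)}\Big\}\right)\norm{d\,\nabla g}.
\]
\end{lemma}

\begin{proof}
We begin with an unweighted inequality. The closure of $\Omega$ contains a point with $t=0$, and contracting by $1/2$ about this point maps $\Omega$ into itself. Therefore $\E_\lambda e^{nt/2}\le2^{n+1}$. In particular $\E_\lambda t^2\lesssim1$, so $\norm{\Cov(\lambda)}_{\mathrm{op}}\lesssim R^2$.

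Let $S$ have measure $e^{-\ell}\le3p/2\le3/4$, and put $r=D+3+2(\ell+3)/n$. Markov's inequality gives $\lambda\{|y|>r\}\le e^{-\ell-3}$. So \eqref{eq:bobkov} gives $\lambda^+(S)\ge\ell\lambda(S)/(4r)$. Since $\ell\gtrsim\log(1/p)$, this bound and \eqref{eq:kls} show that $\lambda(S)\lesssim\kappa\,\lambda^+(S)$, where
\[
\kappa=\frac1n+\min\Big\{R,\frac D{\log(1/p)}\Big\}.
\]
By the co-area formula, every locally Lipschitz $G\ge0$ with $\lambda\{G>0\}\le3p/2$ satisfies
\begin{equation}\label{eq:cheeger}
\int G\,d\lambda\lesssim\kappa\int|\nabla G|\,d\lambda .
\end{equation}

Next we push points away from the boundary. For $0\le a\le a_0=1/(20n)$, let
\[
\Phi_a(x,t)=(1-a)(x,t)+a\,(0,\max\{t,3\}).
\]
By convexity, $d(\Phi_ay)\ge a$ for every $y\in\Omega$. The map $\Phi_a$ is injective and $1$-Lipschitz. Its Jacobian is at least $(1-a)^{n+1}$, and it increases $t$ by at most $3a$. So the image of $\lambda$ under $\Phi_a$ is at most $(1-a)^{-n-1}e^{3an}\lambda\le\frac32\lambda$. Since $|\partial_a\Phi_a|\le D+3$, we obtain
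\[
\int|g-g\circ\Phi_{a_0}|\,d\lambda\lesssim D\int_0^{a_0}\!\!\int_{\{d\ge a\}}|\nabla g|\,d\lambda\,da\le D\int d\,|\nabla g|\,d\lambda .
\]
The function $G=g\circ\Phi_{a_0}$ is positive on a set of measure at most $3p/2$. By \eqref{eq:cheeger},
\[
\int g\circ\Phi_{a_0}\,d\lambda\lesssim\kappa\int_{\{d\ge a_0\}}|\nabla g|\,d\lambda\lesssim n\kappa\int d\,|\nabla g|\,d\lambda .
\]
Adding the last two bounds gives $\int g\,d\lambda\lesssim(D+n\kappa)\int d\,|\nabla g|\,d\lambda$. Apply this to $\min\{g,k\}^2$, use the Cauchy--Schwarz inequality, and let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Regard the $f_j$ as functions on $\Omega$ that do not depend on $t$. If $t$ is listed as the first coordinate, then $f_0,f_0,f_1,\dots,f_n$ is an axis chain in $L^2(\lambda)$ with the same energy. Let $\psi$ be given by Lemma~\ref{lem:harmonic}, with $\eta^2=(n+1)\En$.

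Let $\mu$ be a median of $\psi$. Applying Lemma~\ref{lem:weighted} with $p=1/2$ to $(\psi-\mu)_+$ and to $(\mu-\psi)_+$ gives $\norm{\psi-\mu}\lesssim(D+nR)\eta$. Since $\norm{f_0-\psi}\le\eta$, this proves \eqref{eq:iso1}.

For \eqref{eq:iso2} we may assume that $\eta^2\le F/64$, as otherwise the claim is immediate. Let $g=(\psi-F/4)_+$. Then
\[
\lambda\{g>0\}\le\lambda\{f_0>F/8\}+\lambda\{|f_0-\psi|>F/8\}\le\frac8F+\frac{64\eta^2}{F^2}\le\frac9F\le F^{-1/2}.
\]
Lemma~\ref{lem:weighted} therefore gives $\norm g\lesssim D(1+n/\log F)\eta$. On the other hand, $f_0\le g+|f_0-\psi|+\min\{f_0,F/4\}$. The last function has squared norm at most $F/4$, because $\E_\pi f_0=1$. Hence $\norm g\ge(1-\frac18-\frac12)\sqrt F$, and \eqref{eq:iso2} follows.
\end{proof}

\section{Mixing time}\label{sec:mixing}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The first claim follows from \eqref{eq:iso1} and \eqref{eq:energy}. A convex body with covariance at most $R^2I$ lies within distance $(n+1)R$ of its centroid \cite{KLS}. For such a body we may therefore take $D=2(n+1)R$.
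\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
Let $f$ be the density of the walk at the start of a sweep, and let $q=\log\norm f^2$. Initially $q\le\log M$. While $q\ge\log81$, inequalities \eqref{eq:iso2} and \eqref{eq:energy} show that a sweep decreases $q$ by at least
\[
\frac{c}{nD^2(1+n^2/q^2)}.
\]
The function $\Gamma(q)=q-n^2/q$ is concave, with derivative $1+n^2/q^2$. So each such sweep decreases $\Gamma(q)$ by at least $c/(nD^2)$. On the interval $[\log81,\log M]$ we have $-n^2\le\Gamma\le\log M$. Hence $\norm f^2\le81$ after $O(nD^2(n^2+\log M))$ sweeps. By Theorem~\ref{thm:gap} with $R=D$, a further $O(n^3D^2\log(1/\varepsilon))$ sweeps reduce the $\chi^2$-divergence to $\varepsilon^2$. Multiplying by $n$ gives the first bound.

Now let $\pi$ be uniform on $K$, and let $\rho_j$ be the distance of the walk from $\partial K$ after $j$ steps. The distance to $\partial K$ is concave and nonnegative on each chord. So it dominates the tent function that vanishes at the ends of the chord and equals $\rho_{j-1}$ at the current point. Thus $\rho_j\ge U\rho_{j-1}$, where $U$ is uniform on $[0,1]$ given the past. Since $\E U^{-1/2}=2$, we get $\E(\rho/\rho_j)^{1/2}\le2^j$.

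Let $\theta=\varepsilon^24^{-n-1}$. By Markov's inequality, with probability at least $1-\varepsilon/2$ we have $\rho_j\ge\theta\rho$ for all $j<n$. On this event each of the first $n$ chords has length at least $2\theta\rho$. The Lebesgue density of the point reached after one sweep is the product of the reciprocals of these lengths, and $\vol(K)\le(2D)^n$. So, conditioned on this event, the point is $M$-warm with $M=2(D/\theta\rho)^n$. Now apply the first bound, using $\log M\lesssim n^2+n\log(D/\rho\varepsilon)$.
\end{proof}

From a warm start, the assumption of bounded support can be removed by truncation.

\begin{corollary}
Let $\pi$ be any isotropic log-concave distribution, let $\varepsilon\le1/2$, and suppose that $\log(M/\varepsilon)\le\sqrt n$. From an $M$-warm start, cyclic CHAR is within total variation distance $\varepsilon$ of $\pi$ after $O(n^4\log(M/\varepsilon))$ steps.
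\end{corollary}

\begin{proof}
We have $V(0)\le\inf V+n$ \cite{Fra}. Also $V\le V(0)+n\log2$ on the ball of radius $1/9$, and $\pi\{|x|>r\sqrt n\}\le e^{1-r}$ \cite{LV07}. Let $\pi'$ be $\pi$ conditioned on $|x|\le An$, where $A$ is a large constant. After scaling by $9$, the distribution $\pi'$ is $9An$-rounded and has covariance $O(1)\cdot I$. By Theorem~\ref{thm:gap}, its walk is within distance $\varepsilon/2$ of $\pi'$ after $T=O(A^2n^4\log(M/\varepsilon))$ steps from any $2M$-warm start. The walks for $\pi$ and $\pi'$ can be coupled to agree until the former leaves the ball. This has probability at most $(T+1)Me^{1-A\sqrt n}$, which is at most $\varepsilon/4$ for large $A$. The distance between $\pi$ and $\pi'$ is also at most $\varepsilon/4$.
\end{proof}

\section{Unconditional bodies}\label{sec:uncond}

In this section we prove the upper bound of Theorem~\ref{thm:uncond}. Let $K$ be unconditional, with norm $\norm{\cdot}_K$ and uniform distribution $\pi$. Sign changes commute with every $P_j$, and $P_k$ annihilates functions that are odd in $x_k$. So it suffices to consider a function $f_0$ that is even in every coordinate. By \eqref{eq:energy}, we must show that $\Var_\pi(f_0)\lesssim n^2\En$, where $\En$ is the energy of the chain $f_j=P_jf_{j-1}$.

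We treat the interior of $K$ and a boundary layer separately. Let
\[
\varphi(x)=\min\{1,\,n(1-\norm x_K)\}\qquad(x\in K).
\]
Let $F=f_0-\mu$, where the constant $\mu$ is chosen so that $\int\varphi F\,d\pi=0$.

\begin{lemma}\label{lem:bulk}
We have $\int\varphi F^2\,d\pi\le4n^2\En$.
\end{lemma}

\begin{proof}
The weight $\varphi$ is concave. Bochner's inequality for $d\nu\propto\varphi\,d\pi$ gives a field $w=\nabla u$ with
\[
-\mathrm{div}(\varphi w)=\varphi F,\qquad\int\varphi|\nabla w|^2d\pi\le\int\varphi F^2d\pi .
\]
By uniqueness $u$ is even in every coordinate, so $w_k$ is odd in $x_k$.

Consider almost any chord parallel to $e_k$. Write $r=x_k$, and use primes for $\partial_k$. For $r>0$ the function $\varphi$ is nonincreasing, and it vanishes at the end of the chord. We have $(w_k^2/r)'\le(w_k')^2$, and $w_k^2/r\to0$ as $r\to0$ because $w_k(0)=0$. Integrating by parts up to any interior point $\ell>0$ gives
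\[
\frac{\varphi(\ell)w_k(\ell)^2}{\ell}+\int_0^\ell|\varphi'|\frac{w_k^2}r\,dr\le\int_0^\ell\varphi\,(w_k')^2\,dr .
\]
Hence $\varphi w_k$ tends to $0$ at both ends of the chord, and
\begin{equation}\label{eq:hardy}
\int|\partial_k\varphi|\frac{w_k^2}{|x_k|}\,d\pi\le\int\varphi\,(\partial_kw_k)^2\,d\pi .
\end{equation}

Let $g_k=\partial_k(\varphi w_k)$. Every term $x_k\partial_k\varphi$ is nonpositive, so $\sum_k|x_k\partial_k\varphi|=-x\cdot\nabla\varphi\le n$. For any set $S$ of indices, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_{k\in S}g_k\Big)^2\le2n\sum_k\varphi\,(\partial_kw_k)^2+2n\sum_k|\partial_k\varphi|\frac{w_k^2}{|x_k|}.
\]
By \eqref{eq:hardy}, $\norm{\sum_{k\in S}g_k}^2\le4n\int\varphi F^2d\pi$. The function $g_k$ integrates to zero on almost every chord parallel to $e_k$, so $\ip{f_k}{g_k}=0$. Finally, $\ip{f_0}{\sum_kg_k}=-\int\varphi F^2d\pi$, and Lemma~\ref{lem:parts} completes the proof.
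\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:uncond}]
Restrict to the positive orthant and use the coordinates $y_i=\log x_i$. Axis chains remain axis chains. The measure becomes $d\lambda\propto e^{y_1+\dots+y_n}dy$ on $\Omega=\{\rho>0\}$, where
\[
\rho(y)=-\log\norm{(e^{y_1},\dots,e^{y_n})}_K .
\]
The norm is monotone on the orthant, so $\rho$ is $1$-Lipschitz and $d\ge\rho$. Let $\psi$ be given by Lemma~\ref{lem:harmonic}, with $\eta^2=n\En$.

The set $\Omega$ is a union of rays $\{y_0-\rho\mathbf 1:\rho>0\}$ with $y_0\in\partial\Omega$. On each ray the density is proportional to $e^{-n\rho}$, which varies by a factor $e^2$ on $(0,2/n)$. Hardy's inequality states that $\int_0^\infty G^2\le4\int_0^\infty\rho^2(G')^2$ if $G$ vanishes for large $\rho$. Apply it on each ray to $\psi-\mu$, multiplied by a cutoff that equals $1$ on $(0,1/n]$ and falls linearly to $0$ at $2/n$. Since $|\partial_\rho\psi|\le\sqrt n\,|\nabla\psi|$, we get
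\[
\norm{\psi-\mu}^2\lesssim\int_{\{\rho\ge1/n\}}(\psi-\mu)^2\,d\lambda+n\norm{d\,\nabla\psi}^2 .
\]
On $\{\rho\ge1/n\}$ we have $\varphi\ge1/2$. Using $\norm{f_0-\psi}\le\eta$ on both sides, and then Lemma~\ref{lem:bulk},
\[
\Var_\pi(f_0)\le\norm F^2\lesssim\int\varphi F^2\,d\pi+n\eta^2\lesssim n^2\En .\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}

In each example below, a single scalar quantity is tightly constrained. An update then mostly passes a displacement on to the next coordinate, and a sweep carries it around the cycle with little loss.

\subsection{The ball}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:uncond}]
Let $K$ be the unit $\ell_p$ ball, with $p\in\{1,2\}$. Put $y_j=|x_j|^p$, with indices modulo $n$, and $\sigma=1-\sum_jy_j$. Let $a=1/(p+1)$. After an update of $x_j$, the conditional means of $y_j$ and $\sigma$ are $a(y_j+\sigma)$ and $(1-a)(y_j+\sigma)$. Suppose that $\xi\in\mathbb C$ satisfies $a\xi^n+(1-a)\xi=1$. Then
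\[
\xi^{t+1}\sigma+\sum_{k=1}^n\xi^{t+k}y_{t+k},
\]
evaluated after $t$ steps, is a martingale in $t$. So $\Psi=\xi\sigma+\sum_{k=1}^n\xi^ky_k$ is an eigenfunction of the sweep, with eigenvalue $\xi^{-n}$.

Write $\xi=e^{w/n}$. The function $ae^w+(1-a)e^{\tau w}-1$ vanishes at $(w,\tau)=(2\pi i,0)$. By the implicit function theorem, for $\tau=1/n$ and large $n$ it has a zero
\[
w=2\pi i\,(1-p/n)+O(n^{-2}).
\]
Thus $\xi^{-n}\ne1$ and $|\xi^{-n}|=1+O(n^{-2})$. It follows that $\E_\pi\Psi=0$, that $\sup|\Psi|\le1+O(n^{-2})$, and that $|\Psi(0)|\ge1-O(n^{-2})$. After $k\ge1$ sweeps from the center, the total variation distance is therefore at least
\[
\frac{|\xi^{-nk}\Psi(0)|}{2\sup|\Psi|}\ge\frac12-O(k/n^2).\qedhere
\]
\end{proof}

\subsection{The worst case}

We now prove Theorem~\ref{thm:lower}. Let $m=n-1$, and write points as $(x,s)\in\R^m\times\R$. Label the coordinates so that $x_1,\dots,x_m$ are updated in this order between consecutive updates of $s$. We call such a stretch of $m$ steps a \emph{round}. With $\omega=e^{2\pi i/m}$, define
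\[
h=\frac1{\sqrt m}\sum_jx_j,\qquad z=\frac1{\sqrt m}\sum_j\omega^jx_j,\qquad(\Pi x)_j=\frac{\omega^{-j}z+\omega^j\bar z}{\sqrt m}.
\]
Here $\Pi$ is the orthogonal projection on a plane perpendicular to $\mathbf 1$, and $|\Pi x|^2=2|z|^2$. The body is the closure of
\[
K=\left\{(x,s):\ s>0,\ \ \frac{h^2}s+x^TBx+s\le1\right\},
\]
with one of the following choices, where $L$ is at least a large constant.
\begin{itemize}
\item[(a)] $B=\beta I$ with $\beta=1/(mL^2)$.
\item[(b)] $B=\beta(I-\Pi)$ with $\beta=1/L^2$ and $L\ge\sqrt n$. In this case we add the constraint $|z|\le L$.
\end{itemize}

The body is convex, because $h^2/s$ is jointly convex. It contains the ball of radius $1/5$ around $(0,1/2)$. In case (a) it is symmetric in $x_1,\dots,x_m$, so it does not depend on the order, and its covariance is at most $L^2I$. In case (b) it lies within distance $2L$ of $(0,1/2)$. We will translate it and scale by $5$, so we take $L=R/5$ in case (a) and $L=D/10$ in case (b). It remains to show that mixing takes $\Omega(n^4L^2)$ steps.

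In case (a), given $s$, the vector $x$ is uniform on an ellipsoid of dimension $m$. In case (b), $z$ is uniform on a disk and independent of $((I-\Pi)x,s)$. Given $s$, the vector $(I-\Pi)x$ is then uniform on an ellipsoid of dimension $m-2$. In both cases the density of $s$ is within a constant factor of a $\mathrm{Beta}(3/2,\Theta(n))$ density. Consequently,
\begin{equation}\label{eq:moments}
\E s^k\lesssim n^{-k}\ \ (1\le k\le4),\qquad\E[h^2\mid s]\le\frac sm,\qquad\E[(Bx)_j^2\mid s]\le\frac\beta m .
\end{equation}

We run the walk from its stationary distribution, so that \eqref{eq:moments} holds after every step. Within a round, let $x^j$, $h_j$ and $z_j$ be the values after $j$ steps. Define
\[
\zeta_j=z_j-\omega^{j+1}h_j,\qquad\eta_j=h_j+s\sqrt m\,(Bx^j)_j .
\]
Both $\zeta_0$ and $\zeta_m$ are values of the same function $\zeta=z-\omega h$, and an update of $s$ does not change $\zeta$.

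\begin{lemma}[One round]\label{lem:round}
The following hold in every round.
\begin{enumerate}
\item[(i)] For $i<j$, the difference $z_j-z_i$ is a fixed linear combination of $h_i,\dots,h_j$ whose coefficients have total modulus at most $9$. In particular $|z_j-z_i|\le9$.
\item[(ii)] We have
\begin{equation}\label{eq:round}
\zeta_m-\zeta_0=(1-\omega)\sum_{j=1}^m\omega^j\eta_j-(1-\omega)s\sqrt m\sum_{j=1}^m\omega^j(Bx^j)_j .
\end{equation}
\item[(iii)] $\E[\eta_j^2\mid s]\le2s/m+2s^2$. In case (a), $\eta_j$ has mean zero given the past. The same holds in case (b) whenever $|z_{j-1}|\le L-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Step $j$ changes only $x_j$, so $z_j-z_{j-1}=\omega^j(h_j-h_{j-1})$. Equivalently,
\[
\zeta_j-\zeta_{j-1}=(1-\omega)\omega^jh_j .
\]
Summing this identity gives (ii). It also gives (i), since $|1-\omega|\le2\pi/m$ and $|h|\le1$ on $K$.

The second moment bound follows from \eqref{eq:moments}. For fixed $s$, the quantity $h+s\sqrt m(Bx)_j$ is a multiple of the derivative of the quadratic $h^2/s+x^TBx$ along $e_j$. So it is affine on the chord cut out by this quadratic, and it vanishes at the midpoint. Along that chord $z$ changes by at most $2$. Hence the constraint $|z|\le L$ does not shorten the chord when $|z_{j-1}|\le L-2$.
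\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T\le cn^3L^2$ be the number of complete rounds, where $c$ is a small constant. By Lemma~\ref{lem:round}(i), an incomplete round at either end changes $z$ by at most $9$.

\textbf{Case (a)}: The $j$th coordinate of $x^j$ equals that of $x^m$. So the last sum in \eqref{eq:round} is $\beta\sqrt m\,z_m$. Let $N$ be the first term on the right of \eqref{eq:round}, and let $\kappa=(1-\omega)s/L^2$. Then
\[
(1+\kappa)\zeta_m=\zeta_0+N-\kappa\omega h_m .
\]
By Lemma~\ref{lem:round}(iii), $N$ is a martingale increment with $\E|N|^2\lesssim n^{-3}$. The number $\kappa$ is almost purely imaginary:
\[
|\kappa|\lesssim\frac s{nL^2},\qquad0\le|1+\kappa|-1\lesssim\frac s{n^2L^2}.
\]
Put $\theta=(1+\kappa)/|1+\kappa|$. It has modulus one and is known at the start of the round. By \eqref{eq:moments} and $\E|\zeta|^2\lesssim L^2$,
\[
\theta\zeta_m=\zeta_0+N+e,\qquad\E|e|\lesssim\frac1{n^3L}.
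\]
Multiply by the product of the factors $\theta$ from the earlier rounds, and sum over the rounds. The values of $\zeta$ telescope, and the terms $N$ remain martingale increments. Hence the initial and final values of $z$ satisfy
\[
\E\big|\,|z_{\mathrm{final}}|-|z_{\mathrm{initial}}|\,\big|\le20+C\sqrt{\frac T{n^3}}+\frac{CT}{n^3L}\le20+C\sqrt c\,L .
\]

Under $\pi$, the variable $z$ has a rotation-invariant log-concave law in the plane with $\E|z|^2=\Theta(L^2)$. Its density is therefore $O(L^{-2})$. Choose $r$ with $\pi\{|z|\le r\}=1/4$; then $r\lesssim L$. So there is a constant $\gamma>0$ for which the set $A=\{|z|\le r+\gamma L\}$ has $\pi(A)\le0.3$. Start the walk from $\pi$ conditioned on $|z|\le r$, which is $4$-warm. If $c$ is small and $L$ is large, Markov's inequality shows that the walk ends in $A$ with probability at least $0.9$.

\textbf{Case (b)}: Using the formula for $\Pi$ and $\sum_j\omega^{2j}=0$, we find
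\[
\sum_j\omega^j(Bx^j)_j=\frac\beta{\sqrt m}\sum_j\left[(z_m-z_j)+\omega^{2j}(\bar z_m-\bar z_j)\right].
\]
By Lemma~\ref{lem:round}(i), the term subtracted in \eqref{eq:round} is therefore $s\beta\sum_{j=1}^mc_jh_j$, for fixed coefficients with $\sum_j|c_j|\lesssim1$. Substituting $h_j=\eta_j-s\sqrt m(Bx^j)_j$ once more gives
\[
\zeta_m-\zeta_0=\sum_j\left[(1-\omega)\omega^j-s\beta c_j\right]\eta_j+e,\qquad e=s^2\beta\sqrt m\sum_jc_j(Bx^j)_j .
\]
By \eqref{eq:moments}, $\E|e|\lesssim1/(n^2L^3)$. Let $N$ be the first sum with each $\eta_j$ replaced by $\eta_j-\E[\eta_j\mid\text{past}]$. It is a martingale increment, and
\[
\E|N|^2\lesssim\E\left[(1/n+s^2)(s/n+s^2)\right]\lesssim n^{-3}.
\]

Let $\mathcal G$ be the event that, over the $T$ rounds, all partial sums of the terms $N$ have modulus at most $L/40$ and $\sum|e|\le L/40$. By the inequalities of Doob and Markov, and since $L^2\ge n$,
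\[
\Pr(\mathcal G^c)\lesssim\frac T{n^3L^2}+\frac T{n^2L^4}\le2c .
\]
Suppose that $\mathcal G$ holds, that $|z|\le L/2$ initially, and that $L\ge400$. We claim that $|\zeta|\le0.55L+10$ at both ends of every complete round. At the start of the first one, $|\zeta|\le L/2+10$. If the claim holds at the start of a round, then Lemma~\ref{lem:round}(i) keeps $|z|\le0.6L$ throughout that round. So the conditional means in Lemma~\ref{lem:round}(iii) vanish, and $\zeta_m-\zeta_0=N+e$. The claim follows by induction, and $|z|\le0.6L$ at all times.

Now start from $\pi$ conditioned on $|z|\le L/2$, which is $4$-warm. For small $c$, the walk ends in $\{|z|\le0.6L\}$ with probability at least $0.9$. This set has measure $0.36$, so the total variation distance exceeds $1/2$.
\end{proof}

Two questions remain. Theorem~\ref{thm:lower}(b) needs $D\ge C\sqrt n$, and we expect the same bound for smaller $D$. Also, the bodies above are far from isotropic. For isotropic convex bodies, Theorems~\ref{thm:gap} and~\ref{thm:uncond} place the worst-case relaxation time between $n^3$ and $n^4$ steps, and we do not know the correct exponent.

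\end{document}
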